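\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}

\title{Prediction Accuracy Determines the Minimax Exponent for the Genetic Covariance of Single-Index Traits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The genetic covariance of two traits is the covariance of their conditional means given the genotypes. We study it when each trait depends on an additive liability through an unknown link with a nonzero linear component. The effects need not be sparse, so neither conditional mean need be consistently estimable. We assume $p=O(n)$ variants with a known distribution. This distribution is Gaussian or, for smooth links and uniformly small effects, consists of independent bounded blocks. Take any class of such models with absolute liability correlation $\rho<1$, and enlarge it by a small contamination. For all but countably many contamination levels, the minimax exponent depends only on $\rho$ and on the best accuracy $r$ attainable by polygenic scores for both traits. Root-$n$ estimation is possible if $\rho<r$. If $\rho>r$, the exponent is
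\[
\frac12\cdot\frac{\artanh\{(1-\rho^2)/\sqrt{1-r^4}\}}{\artanh\{(1-r^2)/\sqrt{1-r^4}\}}<\frac12 .
\]
The lower bound converts any fast estimator of the genetic covariance into accurate polygenic scores. For Gaussian genotypes and unrestricted effects, we obtain the critical sample size in closed form when both traits are measured on the same individuals.
\end{abstract}

\section{Introduction}

Many traits studied in genome-wide association studies are influenced by a large number of variants with small effects. The resulting data are used to build polygenic scores, which predict genetic values, and to measure how much of their genetic basis two traits share. For linear traits the second task is easier, since the covariance of the genetic values can be estimated at the parametric rate even when every score is poor. This paper shows that the two tasks are tied together exactly when the link between genetic value and trait is unknown.

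Let the row vector $x_i\in\mathbb R^p$ contain the genotypes of individual $i$, transformed to have mean zero and identity covariance. We consider the trait models
\begin{equation}\label{model}
\E[y_i\mid x_i]=f(x_i\beta),\qquad \E[z_i\mid x_i]=g(x_i\gamma),\qquad \|\beta\|=\|\gamma\|=1,
\end{equation}
where the effects $\beta,\gamma$ and the links $f,g$ are all unknown. Linear, logistic and liability threshold models are special cases. We call $x_i\beta$ and $x_i\gamma$ the liabilities and write $\rho=\beta\tr\gamma$ for their correlation. The target is the genetic covariance
\[
I^*=\Cov\{f(x_i\beta),g(x_i\gamma)\}.
\]

\citet{WLL} estimate the genetic covariance through two sparse generalized linear working models. Their estimator is consistent for $I^*$ if one model is correct. It is asymptotically normal, under stronger sparsity, if both are correct or if one is correct and linear. When both are wrong, their guarantees concern only the narrow-sense covariance, that of the two best linear predictors. They also note that many weak effects can bias the estimate downward. We ask how well $I^*$ can be estimated when both difficulties occur together.

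\subsection{Related literature}

\citet{Guo} study genetic relatedness in sparse linear models. \citet{Gu} and \citet{Hu} sharpen the remainder of double machine learning for partially linear models. Their bounds are driven by nuisance errors, which in our setting need not vanish for either trait.

Without sparsity, moment methods estimate quadratic functionals at the root-$n$ rate when $p=O(n)$ and the design covariance is known \citep{Dicker,KV,VG}. \citet{CLM} extend them to doubly robust functionals of two generalized linear models, including some non-Gaussian designs. They require known links.

For unknown links and Gaussian designs, linear regression still targets the index direction \citep{Brillinger,TAH}. \citet{EBR} use Hermite expansions of the link in sparse models. The work closest to ours is that of \citet{SUI}. For $p\asymp n$, they treat an estimated index as a noisy measurement and recover the link by deconvolution, at a logarithmic rate. Our upper bounds use the same idea. In classical deconvolution, very smooth linear functionals are known to admit polynomial or parametric rates \citep{BC}. There the measurement error is part of the model. Here it is the statistician's own prediction error, and a lower bound must also cover procedures that never form a score.

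\subsection{Our contributions}

The accuracy of a score $x\hat\beta$ with $\|\hat\beta\|=1$ is its correlation $\hat\beta\tr\beta$ with the liability. For $0\le\rho<1$ and $0<r\le1$, define the continuous function
\begin{equation}\label{kappa}
\kappa(\rho,r)=1\ \text{ if }\rho\le r,\qquad
\kappa(\rho,r)=\frac{\artanh\{(1-\rho^2)/\sqrt{1-r^4}\}}{\artanh\{(1-r^2)/\sqrt{1-r^4}\}}\ \text{ if }\rho>r .
\end{equation}
Our results assume $p=O(n)$, sub-Gaussian traits with a non-negligible additive component, and a known genotype distribution. The genotypes may be Gaussian. They may also be bounded, with independent linkage disequilibrium (LD) blocks of bounded size, if the links are smooth and no effect is large. The two samples have comparable sizes and may overlap in any way.

First, scores of accuracy $r>|\rho|$ give a root-$n$ estimator of $I^*$, with no knowledge of either link. For Gaussian genotypes and nondegenerate noise, it has an asymptotically exact confidence interval. Less accurate scores give the exponent $\kappa(|\rho|,r)/2$.

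Second, we prove a converse. Any estimator with an exponent above $\kappa(|\rho|,r)/2$, $r<|\rho|$, on a contamination neighborhood of a class can be turned into scores of accuracy arbitrarily close to $r$ on that class. The argument uses no prior on the effects, so it applies to every genetic architecture.

Together these give our main result, Theorem \ref{thm:main}. On contamination neighborhoods of any class with a given $|\rho|<1$, and for all but countably many radii, the minimax exponent is $\kappa/2$ evaluated at the best attainable accuracy. Thus sparsity, functional annotation and sample overlap affect the exponent only through prediction. Corollary \ref{cor} computes the exponent for unrestricted effects, Gaussian genotypes and complete overlap.

Section \ref{sec:method} describes the estimators, Section \ref{sec:theory} states their properties and the converse, and Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

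\paragraph{Notations} Let $Z\sim N(0,1)$. For functions, $\langle F,G\rangle=\E[F(Z)G(Z)]$ and $\|F\|^2=\langle F,F\rangle$. For vectors, $\|\cdot\|$ is the Euclidean norm. The orthonormal Hermite polynomials $H_k$ are defined by $\sum_kH_k(u)t^k/\sqrt{k!}=e^{ut-t^2/2}$, and we put $f_k=\langle f,H_k\rangle$ and $g_k=\langle g,H_k\rangle$. The operator $T_tF(u)=\E F(tu+\sqrt{1-t^2}Z)$ satisfies $T_tH_k=t^kH_k$. Positive constants $c,C$ do not depend on $n$ or on the model, and all stochastic orders are uniform over the models considered.

\section{Estimation from imperfect scores and construction of confidence intervals}\label{sec:method}

\subsection{Fitting the polygenic scores}

The triples $(x_i,y_i,z_i)$, $i\le n$, are independent with law $P$. We observe every $x_i$, the trait $y_i$ for $i\in\cI_y$, and the trait $z_i$ for $i\in\cI_z$, where the index sets are nonrandom. Set aside disjoint subsets $J_y\subset\cI_y$ and $J_z\subset\cI_z$, each of size $m\asymp n$. From the other individuals, compute unit vectors $\hat\beta$ and $\hat\gamma$ by any method. Their accuracies $r_y=\hat\beta\tr\beta$ and $r_z=\hat\gamma\tr\gamma$ are unknown. Given a lower bound $r\in(0,1)$ for both, put $K=\lceil \log n/\{2\log(1/r)\}\rceil$.

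\subsection{Estimating the genetic covariance}

For Gaussian genotypes,
\begin{equation}\label{ident}
I^*=\sum_{k\ge1}f_kg_k\rho^k,\qquad \E[yH_k(x\hat\beta)\mid\hat\beta]=f_kr_y^k,\qquad \E[yx\tr]=f_1\beta .
\end{equation}
Replacing the liabilities by the scores thus attenuates the $k$th term by $(r_yr_z)^k$. The first term is the narrow-sense covariance, which can be estimated without scores, so it reveals the attenuation at every order. Define
\[
\hat A_k=\frac1m\sum_{i\in J_y}y_iH_k(x_i\hat\beta),\qquad \hat\mu_y=\frac1m\sum_{i\in J_y}y_ix_i\tr,
\]
and define $\hat B_k$ and $\hat\mu_z$ in the same way from $z$, $\hat\gamma$ and $J_z$. With $\hat N=\hat\mu_y\tr\hat\mu_z$, the estimator is
\begin{equation}\label{Ihat}
\widehat I=\sum_{k=1}^K\hat A_k\hat B_k\Big(\frac{\hat N}{\hat A_1\hat B_1}\Big)^k .
\end{equation}
Ratios with zero denominators are set to zero.

\subsection{Constructing the confidence interval}

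Fix $L\ge2$. Compute \eqref{Ihat} with the same scores on $L$ disjoint pairs of held-out sets of size $m$. Let $\bar I$ and $\hat s$ be the mean and sample standard deviation of the $L$ values. The interval is
\[
CI(\alpha)=\bar I\pm t_{L-1,1-\alpha/2}\,\hat s/\sqrt L,
\]
where $t_{L-1,1-\alpha/2}$ is the Student quantile.

\subsection{Estimation with weak scores}

When $|\rho|\ge r$ we regularize the links. Let $\hat\sigma_y^2$ be the positive part of the inner product of the versions of $\hat\mu_y$ computed on two halves of $J_y$, and put $\hat r_y=\hat A_1/\hat\sigma_y$. Let $\hat f$ be the solution of smallest norm $\|\cdot\|$ to the convex program
\begin{equation}\label{prog}
\min_{F:\ \sup|F|\le\log n}\ \sum_{k=1}^K\big(\hat r_y^k\langle F,H_k\rangle-\hat A_k\big)^2 .
\end{equation}
Define $\hat\sigma_z$ and $\hat g$ likewise, and let $\hat\rho$ be $\hat N/(\hat\sigma_y\hat\sigma_z)$ truncated to $[-1,1]$. The second estimator is
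\[
\widetilde I=\sum_{k\ge1}\langle\hat f,H_k\rangle\langle\hat g,H_k\rangle\hat\rho^k .
\]

\section{Asymptotic normality and minimax optimality}\label{sec:theory}

A model is a law $P$ together with its representation \eqref{model}. A class $\cP$ is a sequence of nonempty sets of models, one for each $n$, with a common known genotype distribution for each $n$. Fix constants $0<c_0\le1\le C_0$.

\begin{Assumption}\label{A1}
We have $p\le C_0n$ and $|\cI_y|,|\cI_z|\ge c_0n$. The law of $y$ given $x$ depends only on $x\beta$, and that of $z$ depends only on $x\gamma$. Both traits have sub-Gaussian norm at most $C_0$, and $f_1,g_1\ge c_0$.
\end{Assumption}

\begin{Assumption}\label{A2}
One of the following holds throughout the class.

\noindent{\rm(G)} $x\sim N(0,I_p)$.

\noindent{\rm(B)} The vector $x$ has mean zero and identity covariance, and consists of independent blocks of at most $C_0$ coordinates. Also $p\ge c_0n$, $\|x\|_\infty\le C_0$, $\|\beta\|_\infty,\|\gamma\|_\infty\le C_0/\sqrt p$, and the first four derivatives of $f$ and $g$ are bounded by $C_0$.
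\end{Assumption}

The errors of the two traits may be dependent. Under (G) the links need not be continuous or monotone. Condition (B) covers genotypes coded $0,1,2$, after whitening within LD blocks whose covariances have eigenvalues bounded away from zero. Under (B), a unit vector $w$ is called \emph{admissible} if $\|w\|_\infty\le C_1/\sqrt p$, for a fixed constant $C_1\ge C_0$. Under (G) all unit vectors are admissible. Scores can be made admissible while keeping their accuracy guarantee (Section \ref{S:main}).

\subsection{Properties of the estimators}

In the next two theorems we condition on the scores. They are admissible, independent of the held-out data, and satisfy $r_y,r_z\ge r$.

\begin{Theorem}\label{thm:root}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $|\rho|\le\bar\rho<r$. Then $\widehat I-I^*=O_P(n^{-1/2})$.

Suppose also that {\rm(G)} holds and $\Var(y\mid x)\ge v(x\beta)$ for a fixed continuous function $v>0$. Then $\sqrt m(\widehat I-I^*)/\sigma\to N(0,1)$ in distribution, where $\sigma\in[c,C]$ depends only on $P$, $m$ and the scores. The interval $CI(\alpha)$ has limiting coverage $1-\alpha$ and length $O_P(n^{-1/2})$.
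\end{Theorem}

Neither score has to be consistent. For example, if $|\rho|\le0.4$, it suffices that each score explains $17\%$ of the variance of its liability.

\begin{Theorem}\label{thm:slow}
Suppose Assumptions \ref{A1} and \ref{A2} hold, $|\rho|\le\bar\rho$ and $r\le\bar\rho<1$. Then $\widetilde I-I^*=o_P(n^{-a})$ for every $a<\kappa(\bar\rho,r)/2$.
\end{Theorem}

\subsection{Fast estimation implies accurate prediction}

If the links are known to be exactly linear, $\hat N$ is root-$n$ consistent however poor the scores are. A converse must therefore allow some mis-specification, and we allow very little.

Given a model $P$, a \emph{contaminant} is a law $Q$ with the same genotype distribution under which $y,z\in\{0,1\}$, $\E_Q[y\mid x]=\tilde f(x\beta)$ and $\E_Q[z\mid x]=\tilde g(x\gamma)$. Here $\tilde f,\tilde g:\mathbb R\to[0,1]$ have their first four derivatives bounded by one. Put
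\[
\cP^\eps=\{(1-t)P+tQ:\ P\in\cP,\ Q\text{ a contaminant of }P,\ 0\le t\le\eps\}.
\]
Contamination leaves $\beta$ and $\gamma$ unchanged, and binary traits remain binary. Contaminants form a convex set, so $(\cP^\eps)^\eta\subset\cP^{\eps+\eta}$. For $\eps\le c_0/4$, the class $\cP^\eps$ inherits Assumptions \ref{A1} and \ref{A2} with other constants.

The \emph{best accuracy} $r^*(\cP)$ is the supremum of those $r$ for which some unit-vector estimators satisfy
\[
\inf_{P\in\cP}\Pr(\hat\beta\tr\beta\ge r,\ \hat\gamma\tr\gamma\ge r)\to1 .
\]
The \emph{minimax exponent} $a^*(\cP)$ is the supremum of those $a\le1/2$ for which some estimator $\check I$ satisfies
\begin{equation}\label{rate}
\sup_{P\in\cP}\Pr(|\check I-I^*|>n^{-a})\to0 .
\end{equation}
All these procedures use the whole sample, and may be randomized and tailored to the class.

\begin{Theorem}\label{thm:conv}
Let $0<r<\rho_1<1$ and $0<\eta<1$. Let $\cP$ satisfy Assumptions \ref{A1} and \ref{A2}, with $|\rho|\ge\rho_1$ in all its models for large $n$. If $a^*(\cP^\eta)>\kappa(\rho_1,r)/2$, then $r^*(\cP)\ge r$.
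\end{Theorem}

In particular, a root-$n$ estimator of the single number $I^*$ on $\cP^\eta$ yields estimators of both $p$-dimensional effect vectors with accuracy arbitrarily close to $\rho_1$. The proof feeds the estimator a few synthetic individuals whose trait oscillates along a candidate direction. The estimator must react when the candidate is $\beta$. We show that all directions to which it reacts lie in $e^{o(n)}$ spherical caps, and a validation sample selects among their centers.

\subsection{The minimax exponent for a general class}

\begin{Theorem}\label{thm:main}
Let $\cP$ be any class satisfying Assumptions \ref{A1} and \ref{A2} in which $|\rho|\to\rho_0<1$ uniformly. The function $r(\eps)=r^*(\cP^\eps)$ is positive and nonincreasing on $[0,c_0/4]$. For $0<\eps<c_0/4$,
\[
\tfrac12\kappa\{\rho_0,r(\eps+)\}\ \le\ a^*(\cP^\eps)\ \le\ \tfrac12\kappa\{\rho_0,r(\eps-)\}.
\]
Hence, for all but countably many such $\eps$,
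\[
a^*(\cP^\eps)=\tfrac12\,\kappa\{\rho_0,r^*(\cP^\eps)\}.
\]
A uniformly root-$n$ consistent estimator on $\cP^\eps$ exists if $\rho_0<r(\eps+)$ and does not exist if $\rho_0>r(\eps-)$.
\end{Theorem}

The liability of one trait, if known exactly, would predict the other with accuracy $|\rho|$. Root-$n$ estimation becomes possible when each trait's own score does better than that.

\subsection{Fully polygenic traits}

Suppose (G) holds, both traits are observed on all individuals, and $n/p\to\delta\in(0,\infty)$. Fix $h,\rho_0\in(0,1)$. Let $\mathcal D$ contain all models with the single-index structure of Assumption \ref{A1} in which both traits have sub-Gaussian norm at most $10$ and variance at least $1/2$, and
\[
f_1\ge h\,\Var(y)^{1/2},\qquad g_1\ge h\,\Var(z)^{1/2},\qquad|\rho|\le\rho_0 .
\]
Thus both narrow-sense heritabilities are at least $h^2$, and there is no other restriction on the effects.

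\begin{Corollary}\label{cor}
Let $r_\delta\in(0,1)$ solve $\delta=r^2(1-h^2r^2)/\{h^2(1-r^2)\}$. Then $a^*(\mathcal D)=\kappa(\rho_0,r_\delta)/2$, and ridge regression scores achieve every smaller exponent. Root-$n$ estimation on $\mathcal D$ is possible if
\begin{equation}\label{thr}
\delta>\frac{\rho_0^2(1-h^2\rho_0^2)}{h^2(1-\rho_0^2)},
\end{equation}
and impossible if the strict inequality is reversed.
\end{Corollary}

The equation for $r_\delta$ is a familiar accuracy formula of genomic prediction; see \citet{DVW}. For $h^2=0.5$ and $\rho_0=0.7$, the critical sample size is about $1.45p$. At $n=p/2$ the exponent is about $0.26$, although the narrow-sense covariance is still root-$n$ estimable. The lower bound uses only links whose first four derivatives differ by $o(1)$ from those of an increasing linear function. It therefore remains valid when the links are known to be increasing with four bounded derivatives.

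\section{Discussion}\label{sec:disc}

Under Assumptions \ref{A1} and \ref{A2}, root-$n$ estimation of the genetic covariance needs neither sparsity nor a correct link. It needs scores whose accuracy exceeds a fixed level, and Theorem \ref{thm:conv} shows that no robust method can lower that level.

The results have several limits. We use the single-index form and a known genotype distribution, whereas \citet{WLL} allow an unknown covariance and $p\gg n$. We do not treat case-control ascertainment. Below the threshold we determine the exponent but not subpolynomial factors, and root-$n$ estimability at the threshold itself is left open. The converse perturbs the conditional law of the traits, so it does not cover a model in which the errors are known to be exactly Gaussian. Its reduction is also not computationally efficient. Whether the same formula links the best exponent and the best accuracy achievable in polynomial time is an open question.

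\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Throughout, $n$ is large. We use the classical identities $H_k'=\sqrt kH_{k-1}$ and $\sqrt{k!}H_k(u)=\E(u+\mathrm iZ)^k$, and Mehler's formula
\[
\sum_kt^kH_k(u)^2=(1-t^2)^{-1/2}e^{tu^2/(1+t)},\qquad 0<t<1 .
\]
The Hermite functions $e_k(u)=H_k(u)e^{-u^2/4}$ form an orthonormal basis of $L^2(du/\sqrt{2\pi})$. They satisfy $|e_k|\le1$ \citep{Indritz} and
\begin{equation}\label{ladder}
2e_k'=\sqrt k\,e_{k-1}-\sqrt{k+1}\,e_{k+1}.
\end{equation}

\section{Gaussian approximation}

Write $\Lambda(t)=\sum_{k\ge1}f_kg_kt^k$, and note that $\|f\|,\|g\|\le C$.

\begin{Lemma}\label{lem:approx}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Let $w,w'$ be admissible, $S=(xw,xw')$, and let $\Gamma$ be centered Gaussian with the covariance of $S$.

\noindent{\rm(i)} If $F:\mathbb R^2\to\mathbb R$ and its derivatives up to order six are bounded by one, then
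\begin{align*}
|\E F(S)-\E F(\Gamma)|&\le Cn^{-1/2}\|\E D^3F(\Gamma)\|+C/n\le Cn^{-1/2}.
\end{align*}
{\rm(ii)} For fixed $\tau>1$ and $1\le k=O(\log n)$,
\[
|\E[yH_k(xw)]-f_k(w\tr\beta)^k|\le C\tau^kn^{-1/2},\qquad \E[y^2H_k(xw)^2]\le C\tau^{2k}.
\]
{\rm(iii)} $\|\E[yx\tr]-f_1\beta\|+|I^*-\Lambda(\rho)|\le Cn^{-1/2}$.

\noindent The same holds for $z$. Under {\rm(G)} all the differences are zero.
\end{Lemma}

\begin{proof}
Call $U$ a \emph{hybrid} if it has variance at most one and is a sum of independent centered variables, each Gaussian or bounded by $Cn^{-1/2}$. Fix $2<q<1+\tau^2$. We claim that every hybrid satisfies
\begin{equation}\label{Lq}
(\E|H_k(U)|^q)^{1/q}\le C\tau^k .
\end{equation}
Mehler's formula with $t=\tau^{-2}$ gives $|H_k(u)|^q\le C\tau^{kq}e^{\nu u^2/2}$, where $\nu=q/(1+\tau^2)<1$. Bernstein's inequality gives $\Pr(|U|>u)\le2\exp\{-u^2/(2+Cu/\sqrt n)\}$. These bound the contribution of $|U|\le n^{1/4}$. The remaining event has probability at most $2e^{-c\sqrt n}$, while $\E|H_k(U)|^{2q}\le\E|U+\mathrm iZ|^{2qk}\le(Ck)^{2qk}$. The Cauchy--Schwarz inequality completes the proof of \eqref{Lq}.

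H\"older's inequality now gives the second bound in (ii). Under (G) the other statements follow from \eqref{ident}, so assume (B). We use Lindeberg's replacement method. Write $S=\sum_b\xi_b$ as a sum over the $O(n)$ blocks, so that $\|\xi_b\|\le Cn^{-1/2}$. Let $\zeta_b$ be independent centered Gaussian vectors with the same covariances, and let $U_b=\sum_{j<b}\zeta_j+\sum_{j>b}\xi_j$. Then
\[
\E F(S)-\E F(\Gamma)=\sum_b\{\E F(U_b+\xi_b)-\E F(U_b+\zeta_b)\}.
\]
Taylor terms of order at most two cancel. Hence
\begin{equation}\label{lind}
|\E F(S)-\E F(\Gamma)|\le Cn^{-1/2}\sup_U\{\E\|D^3F(U)\|^2\}^{1/2},
\end{equation}
where both coordinates of $U$ are hybrids.

For (i), one more Taylor term shows that the difference is $\frac16\sum_b\langle\E D^3F(U_b),\E\xi_b^{\otimes3}\rangle+O(1/n)$. Adding $\zeta_b$ to $U_b$ and applying the same replacement to $D^3F$ gives $\E D^3F(U_b)=\E D^3F(\Gamma)+O(n^{-1/2})$. This proves (i).

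For (ii), apply \eqref{lind} to $F(u,u')=f(u)H_k(u')$ at $(x\beta,xw)$. Since $|f(u)|\le C(1+|u|)$, H\"older's inequality and \eqref{Lq} bound the supremum by $Ck^{3/2}\tau^k$. The factor $k^{3/2}$ is absorbed because $\tau>1$ is arbitrary.

Applying \eqref{lind} to $f(u)g(u')$, $f(u)$ and $g(u')$ gives the bound for $I^*$. It also gives $\E f'(x\beta)=\E f'(Z)+O(n^{-1/2})=f_1+O(n^{-1/2})$. Finally, expand $f(x\beta)$ in the contribution of the block containing coordinate $j$. This gives $\E[yx_j]=\beta_j\E f'(x\beta)+O(1/n)=\beta_jf_1+O(1/n)$. Summing squares over $j$ proves (iii).
\end{proof}

\section{An interpolation inequality}

The next lemma is the source of \eqref{kappa}. It bounds a modulus of continuity in the sense of \citet{DL}. That Hermite functions diagonalize Gaussian kernels is classical, and \citet{Kim} uses them in lower bounds for normal mixtures.

Fix $0<r<1$. For $r\le t\le1$, put
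\[
\omega^2=\frac2{\sqrt{1-r^4}},\qquad s_t=\frac{1-t^2}{\sqrt{1-r^4}}<1,\qquad d_t=\Big(\frac{1-s_t}{1+s_t}\Big)^{1/2},\qquad b_t=\frac{\omega t}{\sqrt{1-s_t^2}},
\]
and let $\phi_k(u)=e_k(\omega u)$. Since $d_t=e^{-\artanh s_t}$, it increases with $t$, and $d_t=d_r^{\kappa(t,r)}$ for $t<1$.

\begin{Lemma}\label{lem:interp}
For $r\le t\le1$,
\begin{equation}\label{svd}
T_t\phi_k(u)=(1+s_t)^{-1/2}d_t^k\,e_k(b_tu)\,e^{s_tb_t^2u^2/4}.
\end{equation}
Moreover $\|T_r\phi_k\|\le Cd_r^k$. For $r\le t<1$, $\kappa=\kappa(t,r)$ and $F\in L^2(du)$,
\[
\|T_tF\|\le C\|T_rF\|^{\kappa}\,\|F\|_{L^2(du)}^{1-\kappa}.
\]
\end{Lemma}

\begin{proof}
Let $X\sim N(\mu,2s)$ with $\mu=\omega tu$ and $s=s_t$, so that $T_t\phi_k(u)=\E e_k(X)$. Completing the square gives
\[
\E e^{\theta X-\theta^2/2-X^2/4}=(1+s)^{-1/2}e^{-\mu^2/\{4(1+s)\}}\exp\{(b_tu)(d_t\theta)-(d_t\theta)^2/2\}.
\]
Comparing powers of $\theta$ and using $\mu^2=(1-s^2)b_t^2u^2$ proves \eqref{svd}. Next,
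\[
1-s_tb_t^2=\frac{t^4-r^4}{(1-r^4)(1-s_t^2)}\ge0,
\]
with equality at $t=r$. Thus, for $F=\sum_kc_k\phi_k$,
\[
\|T_tF\|^2=\frac1{1+s_t}\int\Big\{\sum_kc_kd_t^ke_k(b_tu)\Big\}^2e^{-(1-s_tb_t^2)u^2/2}\frac{du}{\sqrt{2\pi}}
\le\frac{\sum_kc_k^2d_t^{2k}}{(1+s_t)b_t},
\]
again with equality at $t=r$. By H\"older's inequality, $\sum c_k^2d_r^{2\kappa k}\le(\sum c_k^2d_r^{2k})^\kappa(\sum c_k^2)^{1-\kappa}$. Since $\sum c_k^2$ is a constant multiple of $\|F\|_{L^2(du)}^2$, the result follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:root} and \ref{thm:slow}}

Put $\Delta_k=\hat A_k-f_kr_y^k$, $\Delta_k'=\hat B_k-g_kr_z^k$ and $N=f_1g_1\rho$. Apply Lemma \ref{lem:approx}(ii) with $\sqrt\tau$ in place of $\tau$ and sum over $k$. For every $\tau>1$ this gives
\begin{equation}\label{Delta}
\max_{k\le K}\tau^{-k}(|\Delta_k|+|\Delta_k'|)=O_P(n^{-1/2}).
\end{equation}
The covariance matrices of $yx\tr$ and $zx\tr$ have bounded operator norm, so $\Var(\hat N)\le C/m+Cp/m^2$. By Lemma \ref{lem:approx}(iii), $\hat N-N=O_P(n^{-1/2})$. In the same way $\hat\sigma_y-f_1$ and $\hat\sigma_z-g_1$ are $O_P(n^{-1/2})$, and hence so are $\hat r_y-r_y$ and $\hat\rho-\rho$.

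\begin{proof}[Proof of Theorem \ref{thm:root}]
Let $\tilde\rho=r_yr_z\hat N/(\hat A_1\hat B_1)=\rho+O_P(n^{-1/2})$. Then
\begin{equation}\label{expand}
\widehat I=\sum_{k=1}^K\tilde\rho^k(f_k+r_y^{-k}\Delta_k)(g_k+r_z^{-k}\Delta_k').
\end{equation}
Choose $\rho'\in(\bar\rho,r)$ and $\tau>1$ with $\tau^2\rho'<r$. With probability tending to one, $|\tilde\rho|\le\rho'$. Recall that $r^K\asymp n^{-1/2}$. The terms of \eqref{expand} without errors sum to $\Lambda(\tilde\rho)+o(n^{-1/2})$. By \eqref{Delta}, the terms linear in the errors sum to $O_P(n^{-1/2})$. The quadratic terms are bounded by
\[
O_P(n^{-1})\,r^{-K}\sum_{k\le K}(\tau^2\rho'/r)^kr^{K-k}=o_P(n^{-1/2}).
\]
The first two derivatives of $\Lambda$ are bounded on $[-\rho',\rho']$. Lemma \ref{lem:approx}(iii) now gives the rate.

Assume (G), and put $D=\Lambda'(\rho)/(f_1g_1)$. Linearization gives
\[
\Lambda(\tilde\rho)-I^*=D\{\hat N-N-\rho g_1\Delta_1/r_y-\rho f_1\Delta_1'/r_z\}+O_P(1/n).
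\]
Also $\hat N-N=(\hat\mu_y-f_1\beta)\tr\hat\mu_z+f_1\beta\tr(\hat\mu_z-g_1\gamma)$. Define
\begin{align*}
\Psi_y(x)&=\sum_{k=1}^Kg_k(\rho/r_y)^kH_k(x\hat\beta)+Dx(\hat\mu_z-\rho g_1\hat\beta/r_y),\\
\Psi_z(x)&=\sum_{k=1}^Kf_k(\rho/r_z)^kH_k(x\hat\gamma)+Dx(f_1\beta-\rho f_1\hat\gamma/r_z).
\end{align*}
Then $\sqrt m(\widehat I-I^*)=S_y+S_z+o_P(1)$. Here $S_z$ is $m^{-1/2}\sum_{J_z}z_i\Psi_z(x_i)$ minus its mean, and $S_y$ is $m^{-1/2}\sum_{J_y}y_i\Psi_y(x_i)$ minus its conditional mean given the data in $J_z$.

The projection of $\hat\mu_z-g_1\gamma$ on the span of $\beta,\gamma,\hat\beta$ is $o_P(1)$. Its orthogonal part $\xi$ is spherical Gaussian given the $z_i$, so $\|\xi\|^2=p\,\E z^2/m+o_P(1)$. For a new individual, $x\xi$ is independent of $(y,x\hat\beta,x\gamma)$ given $\xi$. It therefore adds $D^2\|\xi\|^2\E y^2$ to the conditional variance of $S_y$. This conditional variance thus differs by $o_P(1)$ from a bounded nonrandom number.

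Each fixed term of $y\Psi_y$ has a bounded fourth moment, and the tail of the series is uniformly small in $L^2$ by Lemma \ref{lem:approx}(ii). So $(y\Psi_y)^2$ is uniformly integrable on $\{\|\hat\mu_z\|\le C\}$, as are $\Psi_y^2$ and $(z\Psi_z)^2$. Apply the Lindeberg theorem to $S_y$ conditionally and then to $S_z$. Along subsequences, $(S_y,S_z)$ converges to a pair of independent centered normal variables.

It remains to bound the variance below. The linear part of $\Psi_y$ is $x\ell$, with $\ell=(1-D)\rho g_1\hat\beta/r_y+D\hat\mu_z$. Since $D=1+O(|\rho|)$,
\[
\beta\tr\ell=\rho g_1+o_P(1),\qquad\gamma\tr\ell=g_1+O(|\rho|)+o_P(1).
\]
Hence $\E[\Psi_y^2\mid\hat\mu_z]\ge\|\ell\|^2\ge c$ with probability tending to one. By uniform integrability, half of this expectation comes from $\{|x\beta|\le C\}$, where $v$ is bounded below. The conditional variance of $S_y$ is at least $\E[v(x\beta)\Psi_y^2\mid\hat\mu_z]\ge c$. This proves asymptotic normality. The $L$ replicates are independent and identically distributed given the scores, which gives the claims about $CI(\alpha)$.
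\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Fix $\nu>0$. Let $\bar f$ be $f$ truncated to $[-\log n,\log n]$. Since $f(Z)$ is sub-Gaussian, $\|f-\bar f\|\le1/n$. With probability tending to one, $|\hat r_y^k-r_y^k|\le2K|\hat r_y-r_y|$ and $\hat r_y^k\ge r^k/2$ for all $k\le K$. By \eqref{Delta} with $\tau$ close to one, the objective \eqref{prog} at $\bar f$ is $O_P(n^{-1+2\nu})$. The same is then true at $\hat f$.

Let $F=\hat f-\bar f-\langle\hat f-\bar f,1\rangle$, so that $|F|\le4\log n$. Then
\[
\|T_rF\|^2\le4\sum_{k=1}^K\hat r_y^{2k}\langle F,H_k\rangle^2+r^{2K}\|F\|^2=O_P(n^{-1+2\nu}).
\]
Setting $F$ to zero outside $[-\log n,\log n]$ changes it by at most $1/n$ in $\|\cdot\|$ and leaves an $L^2(du)$ norm of $O(\log^{3/2}n)$. Lemma \ref{lem:interp} gives $\|T_\rho F\|\le\|T_{\bar\rho}F\|=O_P(n^{-\kappa/2+2\nu})$, where $\kappa=\kappa(\bar\rho,r)$. The same holds for the second trait.

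Replacing $\hat\rho$ by $\rho$ in $\widetilde I$ costs $O_P(n^{-1/2}\log^2n)$. Replacing $\hat f$ and $\hat g$ in turn by $\bar f$ and $\bar g$ costs $O_P(n^{-\kappa/2+2\nu}\log n)$. The result is $\Lambda(\rho)+O(1/n)$. Lemma \ref{lem:approx}(iii) finishes the proof, since $\nu$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}

\subsection{A perturbation that is hard to detect}

Let $\kappa=\kappa(\rho_1,r)<1$, and let $k\asymp\log n$ be the smallest even integer with $d_r^k\le n^{-1/2}$. Define
\[
\phi(u)=(\log n)^{-4}e_k(\omega u),\qquad\psi(u)=(\log n)^{-4}e_k(b_{|\rho|}u).
\]
By \eqref{ladder}, these functions and their first six derivatives tend to zero uniformly. The function $\phi$ does not depend on the model.

\begin{Lemma}\label{lem:pert}
{\rm(i)} If $w,w'$ are admissible and $|w\tr w'|\le r^2$, then $|\E[\phi(xw)\phi(xw')]|\le C/n$.

\noindent{\rm(ii)} If $|\rho|\ge\rho_1$, then $\Cov\{\phi(x\beta),\psi(x\gamma)\}\ge cn^{-\kappa/2}(\log n)^{-10}$.
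\end{Lemma}

\begin{proof}
Let $\Gamma_1,\Gamma_2$ be jointly standard normal with correlation at most $r^2$ in absolute value. Hermite expansion gives $|\E[F(\Gamma_1)G(\Gamma_2)]|\le\|T_rF\|\|T_rG\|$. By \eqref{ladder} and Lemma \ref{lem:interp}, $\|T_r\phi^{(j)}\|\le Cn^{-1/2}$ for $0\le j\le3$. Lemma \ref{lem:approx}(i) now gives (i).

Since $\phi$ is even, $T_\rho\phi=T_{|\rho|}\phi$. By \eqref{svd},
\[
\langle T_\rho\phi,\psi\rangle\ge c(\log n)^{-8}d_{|\rho|}^k\,\E[e_k(b_{|\rho|}Z)^2].
\]
We have $e_k(0)^2=2^{-k}\binom{k}{k/2}\ge1/(k+1)$ and $|e_k'|\le\sqrt{k+1}$, so the last expectation is at least $c/k^2$. Also $d_{|\rho|}^k\ge d_r^{\kappa k}\ge cn^{-\kappa/2}$. Centering costs $O(n^{-1/2})$, because $|\E\phi(Z)|\le\|T_r\phi\|$. The Gaussian approximation costs the same. Both are negligible since $\kappa<1$.
\end{proof}

\subsection{A covering lemma}

A maximal packing would cover the set below by caps of level $r^2$, but we need level $r$. The lemma is a converse of Johnson-type bounds for spherical codes. Its proof uses dependent random choice \citep{FS}.

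\begin{Lemma}\label{lem:cover}
Let $0<\nu<r<1$ and $M\ge2$. Let $S$ be a nonempty finite set of unit vectors such that any $M$ distinct elements include two with $|w\tr w'|>r^2$. Then $S$ is covered by at most $CM^C\log(e|S|)$ caps $\{w:w\tr u\ge r-\nu\}$ with $\|u\|=1$. The constant $C$ depends only on $\nu$.
\end{Lemma}

\begin{proof}
The hypothesis passes to subsets. It therefore suffices to find one cap that contains a fraction $cM^{-C}$ of $S$, and to repeat on the uncovered points.

Let $\pi$ be uniform on $S$. Any $M$ independent draws include a pair with $|w\tr w'|>r^2$, as a repeated point also qualifies. By a union bound, some sign $\varsigma$ satisfies $(\pi\times\pi)(\varsigma w\tr w'>r^2)\ge2\theta$, where $\theta=1/(2M^2)$. Put $A(w')=\{w\in S:\varsigma w\tr w'>r^2\}$ and $S'=\{w'\in S:\pi(A(w'))\ge\theta\}$. Then $\pi(S')\ge\theta$. For $w'\in S'$, let $b(w')$ be the mean of $A(w')$.

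Suppose first that $\|b(w')\|\ge r-\nu/2$ for some $w'\in S'$, and put $u=b(w')/\|b(w')\|$. On $A(w')$, the quantity $w\tr u$ is at most one and has mean at least $r-\nu/2$. The cap centered at $u$ therefore has mass at least $\theta\nu/2$.

Otherwise let $l=\lceil8/\nu^2\rceil$. Draw $w',w_1,\dots,w_l$ independently from $\pi$, and let $\bar w$ be the mean of the $w_j$. With probability at least $\theta^{l+1}$, we have $w'\in S'$ and all $w_j\in A(w')$. Given this event and $w'$, $\E\|\bar w-b(w')\|^2\le1/l$, so $\|\bar w\|\le r$ with probability at least $1/2$. Since $\varsigma\bar w\tr w'>r^2$, the unit vector $u=\varsigma\bar w/\|\bar w\|$ then satisfies $u\tr w'\ge r$. By Fubini's theorem, some value of $\bar w$ gives a cap of mass at least $\theta^{l+1}/2$.
\end{proof}

\subsection{The reduction}

Let $\check I$ satisfy \eqref{rate} on $\cP^\eta$ for some $a\in(\kappa/2,1/2)$. Fix $\nu\in(0,r)$, and let the data come from $P\in\cP$. We construct $\hat\beta$; the construction of $\hat\gamma$ is symmetric. As in list-decodable learning \citep{CSV}, we form a list of candidates and then validate.

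\emph{Step 1: two models that $\check I$ separates.} Let $t=1/\log n$. Write $Q(\tilde f,\tilde g)$ for the contaminant with conditionally independent traits. For $j\in\{0,1\}$ and a sign $\varsigma$, define
\[
P_j=\Big(1-\frac\eta2-2t\Big)P+\frac\eta2Q(0,0)+tQ\Big(\frac{1+j\phi}2,0\Big)+tQ\Big(0,\frac{1+\varsigma\psi}2\Big)\in\cP^\eta .
\]
The difference $I^*(P_1)-I^*(P_0)$ equals $\varsigma t^2\Cov\{\phi(x\beta),\psi(x\gamma)\}/4$ plus a term that does not depend on $\varsigma$. By Lemma \ref{lem:pert}(ii), one choice of $\varsigma$ makes its absolute value larger than $4n^{-a}$. Fix that choice. Some point $\vartheta_0$ of the grid $\Theta=n^{-1}\mathbb Z\cap[-n,n]$ then lies between the two values, at distance more than $n^{-a}$ from each.

\emph{Step 2: a family of tests.} Assign individuals independently to groups $G_0,G_1,G_2,G_3$, with probabilities equal to the four mixture weights. With probability tending to one, $|G_2|,|G_3|\le2tn$ and $|G_1\cap\cI_y|\ge cn$. We work on this event.

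Build a synthetic data set with the original pattern of missing traits, as follows.
\begin{itemize}
\item In $G_0$, keep the observed records.
\item In $G_1$, draw new genotypes and set $y=z=0$.
\item In $G_3$, draw new genotypes, set $y=0$, and take the values of $z$ from a vector $\zeta\in\{0,1\}^{G_3}$.
\item In $G_2$, set $z=0$ and leave the pairs $(x_i,y_i)$ as free arguments.
\end{itemize}
Also draw and fix the internal randomness of $\check I$. For each $\zeta$ and each $\vartheta\in\Theta$, the indicators of $\{\check I>\vartheta\}$ and $\{\check I\le\vartheta\}$ are functions of the free arguments. Let $\mathcal T$ be the family of these tests. It is constructed without knowledge of $P$, and $\log|\mathcal T|=O(tn)$.

Let $\mathbb P_w$ be the law of $|G_2|$ independent pairs $(x,y)$ with $y\in\{0,1\}$ and $\Pr(y=1\mid x)=\{1+\phi(xw)\}/2$. Let $\mathbb P_0$ be the law in which this probability is $1/2$. Take an $n^{-2}$-net $\mathcal N$ of the admissible vectors, consisting of admissible vectors, with $\log|\mathcal N|=O(p\log n)$. For $T\in\mathcal T$, put
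\[
S_T=\{w\in\mathcal N:\ \mathbb E_wT-\mathbb E_0T>1/2\}.
\]

\emph{Step 3: some $S_T$ contains a point close to $\beta$.} For the analysis only, draw the $\zeta_i$ as independent Bernoulli variables with means $\{1+\varsigma\psi(x_i\gamma)\}/2$, using the new genotypes in $G_3$. If the free arguments have law $\mathbb P_0$, the synthetic data are a sample from $P_0$. If they have law $\mathbb P_\beta$, the synthetic data are a sample from $P_1$. Everything except the free arguments has the same law in the two cases.

In both cases, the probability that $\check I$ falls on the wrong side of $\vartheta_0$ tends to zero. Condition on everything except the free arguments. By Markov's inequality, both conditional error probabilities are at most $1/8$ with probability tending to one. Some $T\in\mathcal T$ then has $\mathbb E_\beta T-\mathbb E_0T\ge3/4$. Let $w_0\in\mathcal N$ be nearest to $\beta$. Since $|\phi'|\le1$, the total variation distance between $\mathbb P_{w_0}$ and $\mathbb P_\beta$ is at most $1/n$. Hence $w_0\in S_T$.

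\emph{Step 4: every $S_T$ has a small cover.} Let $M=2^{|G_2|+1}$. Suppose that $w_1,\dots,w_M\in S_T$ satisfy $|w_j\tr w_l|\le r^2$ for $j\ne l$, and let $\bar{\mathbb P}$ be the average of the $\mathbb P_{w_j}$. The test $T$ shows that $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)>1/2$. On the other hand, $d\mathbb P_w/d\mathbb P_0=\prod_i\{1+(2y_i-1)\phi(x_iw)\}$, so Lemma \ref{lem:pert}(i) gives
\[
\chi^2(\bar{\mathbb P},\mathbb P_0)=\frac1{M^2}\sum_{j,l}\big\{1+\E[\phi(xw_j)\phi(xw_l)]\big\}^{|G_2|}-1\le\frac12+e^{Ct}-1<1 .
\]
This contradicts $\mathrm{TV}\le\sqrt{\chi^2}/2$. Lemma \ref{lem:cover} therefore applies to every nonempty $S_T$. Let $\mathcal L$ be the list of all the resulting cap centers. Then $\log|\mathcal L|=O(tn)=o(n)$. By Step 3, with probability tending to one, some $u\in\mathcal L$ has $u\tr\beta\ge r-\nu-n^{-2}$.

\emph{Step 5: validation.} Given the groups, $\mathcal L$ is independent of the original records in $G_1$. Let $\hat\beta$ maximize, over $u\in\mathcal L$, the average of $y_ix_iu$ over the original records in $G_1\cap\cI_y$. These variables have bounded sub-exponential norm. By Lemma \ref{lem:approx}(iii), their mean is $f_1u\tr\beta+O(n^{-1/2})$. Bernstein's inequality and a union bound show that all the averages are within $o_P(1)$ of their means. Hence $\hat\beta\tr\beta\ge r-2\nu$ with probability tending to one, uniformly in $P\in\cP$. Since $\nu$ is arbitrary, $r^*(\cP)\ge r$. \qed

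\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{S:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The classes increase with $\eps$, so $r(\eps)$ is nonincreasing. We have $\beta\tr\hat\mu_y=f_1+o_P(1)$. Bernstein's inequality on a $1/2$-net of the sphere gives $\|\hat\mu_y\|\le C$ with probability tending to one. The same holds for $\hat\mu_z$, so $r(\eps)>0$.

\emph{Attainability.} Take $\eps'\in(\eps,c_0/4)$ and $0<r<r(\eps')$. Hold out each individual independently with probability $\eps'-\eps$. Replace each held-out record by a new genotype with $y=z=0$. For $P\in\cP^\eps$, the modified data are a sample from a model in $\cP^{\eps'}$. They therefore yield scores of accuracy at least $r$ with probability tending to one. Given the held-out set, the scores are independent of its original records. With probability tending to one, that set contains disjoint $J_y$ and $J_z$ of size $m\asymp n$.

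Under (B) we make the scores admissible. If $\hat\beta\tr\beta\ge r$, then $\|r\hat\beta-\beta\|^2\le1-r^2$. Truncate the coordinates of $r\hat\beta$ at $\pm C_0/\sqrt p$ to obtain $w$. This does not increase the distance to $\beta$, so $2w\tr\beta\ge\|w\|^2+r^2$. It follows that $w\tr\beta\ge r\|w\|$ and $\|w\|\ge r^2/2$. Thus $w/\|w\|$ has accuracy at least $r$ and is admissible with $C_1=2C_0/r^2$.

If $\rho_0<r(\eps+)$, we can choose $r>\rho_0$, and Theorem \ref{thm:root} gives a root-$n$ estimator. Otherwise, Theorem \ref{thm:slow} gives $2a^*(\cP^\eps)\ge\kappa(\bar\rho,r)$ for every $\bar\rho\in(\rho_0,1)$. Let $\bar\rho\downarrow\rho_0$, $r\uparrow r(\eps')$ and $\eps'\downarrow\eps$.

\emph{Impossibility.} There is nothing to prove unless $r(\eps-)<\rho_0$. In that case take $r(\eps-)<r<\rho_1<\rho_0$, and choose $\eps'<\eps$ with $r(\eps')<r$. Apply Theorem \ref{thm:conv} to $\cP^{\eps'}$ with $\eta=\eps-\eps'$. Since $(\cP^{\eps'})^\eta\subset\cP^\eps$, we obtain $2a^*(\cP^\eps)\le\kappa(\rho_1,r)<1$. Let $r\downarrow r(\eps-)$ and $\rho_1\uparrow\rho_0$. Finally, a monotone function has at most countably many discontinuities.
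\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
\emph{Ridge accuracy.} The link affects ridge regression only through two moments, as in \citet{TAH}. We give the short calculation. Let $X$ be the genotype matrix, $Y$ the centered trait vector, $\lambda=h^{-2}-1$ and $\hat b=X\tr(XX\tr+\lambda pI)^{-1}Y$. Write $X=u\beta\tr+W$ with $u=X\beta$, so that $W$ is independent of $(u,Y)$. With $R=(WW\tr+\lambda pI)^{-1}$, the Sherman--Morrison formula gives
\[
\hat b=\mu\beta+W\tr R(Y-\mu u),\qquad\mu=\frac{u\tr RY}{1+u\tr Ru}.
\]
By the Marchenko--Pastur law, $\Tr R\to\tau$ in probability, where $\tau>0$ solves $\delta=\tau/(1+\tau)+\lambda\tau$. Put $q=\tau/(1+\tau)$. Then $\delta=q+\lambda q/(1-q)$, which says that $q=r_\delta^2$. Differentiating in $\lambda$ gives
\[
\Tr(RWW\tr R)\to\tau+\lambda\frac{d\tau}{d\lambda}=\frac{q(1-q)}{\lambda+(1-q)^2}.
\]
The matrices $R$ and $RWW\tr R$ are orthogonally invariant in law and have operator norm $O(1/n)$. Their bilinear forms in $u$ and $Y$ therefore equal the trace times the normalized inner product, up to $o_P(1)$. So $\mu=f_1q+o_P(1)$, and the angle $\theta$ between $\hat b$ and $\beta$ satisfies
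\begin{equation}\label{ridge}
\tan^2\theta=\frac{1-q}q\cdot\frac{\Var(y)/f_1^2-1+(1-q)^2}{\lambda+(1-q)^2}+o_P(1).
\end{equation}
On $\mathcal D$ the second fraction is at most one, so the accuracy is at least $r_\delta-o_P(1)$. Train on a fraction of the sample close to one, and apply Theorems \ref{thm:root} and \ref{thm:slow} to the rest. Since $r_\delta$ is continuous in $\delta$, this gives $a^*(\mathcal D)\ge\kappa(\rho_0,r_\delta)/2$. It gives a root-$n$ estimator when $\rho_0<r_\delta$, which is \eqref{thr}.

\emph{Optimality.} Suppose $r_\delta<r<\rho_1<\rho_2<\rho_0$. Choose $h_1\in(h,1)$ so close to $h$ that the corresponding root $r_\delta'$ is below $r$. Let $\Omega$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho_2$. Consider linear models with means $xb$ and $xb'$ and independent errors $N(0,(1-h_1^2)\Omega)$. Let $\cP$ contain those in which the Gram matrix of $(b,b')$ is within $n^{-1/4}$ of $h_1^2\Omega$. For small $\eta$ and large $n$, $\cP^\eta\subset\mathcal D$.

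Give the rows of $(b,b')$ independent $N(0,h_1^2\Omega/p)$ priors. Then $\cP$ has prior probability tending to one. Given $X$, the values $z_i-\rho_2y_i$ are independent of $b$ and the $y_i$. The posterior of $b$ is therefore Gaussian, with covariance at most $I/p$. Its mean is the uncentered ridge estimator $\hat b$ with $\lambda=h_1^{-2}-1$. Any unit vector $w$ computed from the data thus satisfies
\[
w\tr b\le\|\hat b\|+o_P(1)=\hat b\tr b/\|\hat b\|+o_P(1).
\]
The traits have mean zero, so \eqref{ridge} applies with $h_1$ in place of $h$, and its second fraction tends to one. Hence $r^*(\cP)\le r_\delta'<r$. Theorem \ref{thm:conv} gives $a^*(\mathcal D)\le a^*(\cP^\eta)\le\kappa(\rho_1,r)/2$. Let $r\downarrow r_\delta$ and $\rho_1\uparrow\rho_0$.
\end{proof}

\end{document}
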